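\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\lm}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Quantization Rule for the Zeroes of Orthogonal Polynomials
with Log-Concave and Multicritical Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for {\em every} integrable log-concave weight and every degree,
the number of zeroes of the orthogonal polynomial in a half-line differs from
the equilibrium mass of that half-line by at most an absolute constant. Apart
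from a bounded number at each end, the zeroes interlace the quantiles of the
equilibrium measure. The wavefunction is bounded by an absolute multiple of its
classical envelope, and obeys the Plancherel--Rotach formula away from the edges,
uniformly in the weight. No smoothness is assumed. We obtain similar results,
with constants depending on $\al$, for Janik's multicritical ensembles with
density $|x|^\al$, $0<\al<1$. There the rule he proposed for the zeroes holds up to
an error that is bounded, and decays as a power of the number of zeroes separating
the point from the origin and the edges. Both results come from one
non-asymptotic theorem for one-cut weights whose density is H\"older continuous
in the mean on all scales and whose effective potential grows off the cut.
\end{abstract}

\section{Introduction}

The bulk eigenvalue density of a unitary invariant random matrix ensemble follows
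from a saddle point equation and is usually easy to find. The orthogonal
polynomials, which control the ensemble on the scale of the level spacing, are
much harder to obtain. One would like to know how much of them the density
determines.

Janik \cite{J} met this question in a sharp form. He constructed ensembles with
nonanalytic potentials whose density vanishes like $|x|^\al$, with $\al\in(0,1)$
(see also \cite{AV}). Having no differential equation for the polynomials, he
placed their positive zeroes $\lm_0<\lm_1<\dots$ by the rule
\begin{equation}\label{e.rule}
N\int_0^{\lm_i}\rho(\lm)\,d\lm=i+\frac12
\end{equation}
and rebuilt the scaling function as a product. The numerical agreement was very
good. He asked for an analysis of the corrections, and for the reason and the
range of validity of the method.

The rule says more than that the zeroes have density $N\rho$, or that neighbouring
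zeroes are correctly spaced. It fixes the position of each individual zero. To
justify it one has to show that the errors made on all scales, from the size of the
spectrum down to one spacing, have a bounded sum.

We prove this under a condition on the density which has no preferred scale and
which allows zeroes, jumps and integrable power singularities. The condition holds for
Janik's ensembles. It also holds, with absolute constants, for {\em all} convex
potentials, however rough, with or without hard walls. As far as we know, bounds
and pointwise asymptotics of this precision were previously available for convex
potentials only under additional smoothness and growth assumptions, or in
special cases.

The method has two steps. We first approximate the reproducing kernel at a
complex point in the mean square, which needs only a trial polynomial. We then
use the Christoffel--Darboux formula to carry the value of the polynomial from
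one scale to the next.

Section 2 contains the statements and a comparison with earlier work. In section
3 we study the density on the scale of the spacing, and in section 4 the kernel.
Section 5 proves the general theorem. Section 6 applies it to log-concave
weights and to the multicritical ensembles, and section 7 lists what remains
open.

\section{The quantization rule}

Let $w=e^{-2Q}$ be a weight on the real line with finite moments, where $Q$ may
take the value $+\infty$. Let $p_n$ be the orthonormal polynomials, with positive
leading coefficients. We fix $n\ge1$ and denote the zeroes of $p_n$ by
$x_1>\dots>x_n$. In a matrix model $Q=NV/2$ and $n=N$.

Let $\mu$ be the equilibrium measure of $Q$ with total mass $n$ \cite{ST}, and put
\[
g(x)=\int\log(x-t)\,d\mu(t),\qquad \Phi=Q-\re g .
\]
We say that $w$ has {\em one cut} if, after an affine change of variable and the
addition of a constant to $Q$, the measure $\mu$ is absolutely continuous with
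support $[-1,1]$, and the effective potential $\Phi$ is zero for $|x|<1$ and
nonnegative for $|x|>1$. We always use this normalization. Note that
$w=|e^{-2g}|\,e^{-2\Phi}$.

Put $x=\cos\theta$, and let $\sg(\theta)=\mu'(\cos\theta)|\sin\theta|$ be the
density in the angle. It is even and $2\pi$-periodic. We write
\[
\sg(I)=\int_I\sg,\qquad m(\theta,y)=\sg([\theta-y,\theta+y]),\qquad
\varphi(\theta)=\pi\int_0^\theta\sg .
\]
The edges $x=\pm1$ correspond to $\theta_+=0$ and $\theta_-=\pi$. Our two
assumptions involve constants $K\ge1$ and $\eta\in(0,1]$.

\begin{itemize}
\item[(R)] For every interval $I$ with $|I|\le1$ and every $|h|\le|I|$,
\[
\int_I|\sg(\theta+h)-\sg(\theta)|\,d\theta\le K\Big(\frac{|h|}{|I|}\Big)^{\eta}\sg(I).
\]
\item[(E)] For $\pm x>1$ we have $\Phi(x)\ge K^{-1}m(\theta_\pm,\sqrt{x^2-1})$.
\end{itemize}
For $Q=NV/2$ with a fixed $V$, neither condition depends on $N$.

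For $L\ge1$ we call $x=\cos\theta$ an {\em $L$-regular} point if there is $\lm>0$
such that
\begin{equation}\label{e.reg}
J=[\theta-L/\lm,\theta+L/\lm]\subset[0,\pi],\qquad \int_J|\sg-\lm|\le 1/L .
\end{equation}
In words, the density is nearly constant over $L$ spacings on each side.

\begin{theorem}\label{t.main}
Let $w$ have one cut and satisfy {\rm(R)} and {\rm(E)}. There are $C,\gamma>0$,
depending only on $K$ and $\eta$, with the following properties.
\begin{itemize}
\item[(a)] For all real $x$, $\ \big|\#\{k:x_k>x\}-\mu(x,\infty)\big|\le C$.
\item[(b)] For all real $x$, $\ p_n(x)^2w(x)\sqrt{|1-x^2|}\le C$.
\item[(c)] If $x=\cos\theta$ is $L$-regular, then
\begin{equation}\label{e.pr}
\Big|p_n(x)\sqrt{w(x)\sin\theta}-\sqrt{\tfrac2\pi}
\cos\Big(\varphi(\theta)+\frac\theta2-\frac\pi4\Big)\Big|\le CL^{-\gamma}.
\end{equation}
If moreover $x$ is the zero $x_k$, then
\begin{equation}\label{e.bs}
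\Big|\mu(x_k,\infty)-\Big(k-\frac14-\frac{\theta}{2\pi}\Big)\Big|\le CL^{-\gamma}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{t.convex}
Let $w$ be log-concave with $0<\int w<\infty$, and let $n\ge1$. Then $w$ has one
cut, and {\rm(a)} and {\rm(b)} hold with an absolute constant. The estimates
\eqref{e.pr} and \eqref{e.bs} hold at all points, respectively all zeroes, in
$(-1,1)$, with right hand side
\[
C\,\big(\log(2+M)\big)^{-\gamma},\qquad M=\min\{\mu(-1,x),\mu(x,1)\},
\]
where $C,\gamma>0$ are absolute. In particular there is an absolute $k_0$ such that
\begin{equation}\label{e.inter}
k-1<\mu(x_k,\infty)<k\qquad\text{for}\quad k_0\le k\le n+1-k_0 .
\end{equation}
\end{theorem}

The ensembles of \cite{J} have $w=e^{-NV}$, where $V$ is a linear combination of
$|x|^p$ and $|x|^{2p}$ and $p=1+\al$. The two coefficients are fixed by asking
that the bulk density $\rho$, of mass one, live on $[-1,1]$ and vanish at $0$.
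Then $\rho(x)\sim c_\al|x|^\al$ near $0$.

\begin{theorem}\label{t.janik}
Let $0<\al<1$, let $w=e^{-NV}$ be as just described, and let $n=N$. Then {\rm(a)} and
{\rm(b)} hold, and \eqref{e.pr} and \eqref{e.bs} hold at all points, respectively
all zeroes, in $(-1,1)$, with right hand side
\[
C(1+M)^{-\gamma},\qquad M=\min\{\mu(0,|x|),\mu(|x|,1)\}.
\]
All constants depend only on $\al$. In particular let $N$ be even and let
$\lm_0<\lm_1<\dots$ be the positive zeroes. For each $i$ the numbers
$N^{1/(1+\al)}\lm_i$ stay bounded as $N\to\infty$, and every limit point $y_i$
satisfies
\begin{equation}\label{e.limit}
\Big|\frac{c_\al}{1+\al}\,y_i^{1+\al}-\Big(i+\frac12\Big)\Big|\le C(1+i)^{-\gamma}.
\end{equation}
\end{theorem}

\subsubsection*{Earlier results}

Formulas like \eqref{e.pr} go back to Bernstein and Szeg\H o on an interval, and to
Plancherel and Rotach for the Hermite weight \cite{S}. For varying weights,
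asymptotics off the cut and in the mean are treated by Totik \cite{T}. The closest
general results are those of Levin and Lubinsky \cite{LL1,LL2}. They obtain the
bound (b) and pointwise asymptotics for convex $Q$ when $Q'$ obeys a Lipschitz
condition of order at least $1/2$, together with further regularity or growth
conditions. Their constants depend on these assumptions.

Riemann--Hilbert methods give much finer expansions for special classes. These
include real analytic potentials \cite{DKMVZ}, their quadratic critical points
\cite{BI,CK}, regular potentials with two Lipschitz derivatives \cite{MM}, and the
pure powers $|x|^p$ \cite{KM,CKM}. The potential theoretic discrepancy theorems
\cite{AB} apply widely, but lose at least a factor $\log n$ in (a). Clock spacing
and universality theorems \cite{LS,ELW} concern the relative positions of nearby
zeroes.

\section{The density on the scale of the spacing}

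In sections 3--5 we assume the hypotheses of Theorem \ref{t.main}. Positive
constants $C,c,\gamma$, and those implied by $O(\cdot)$ and $\asymp$, depend only on
$K,\eta$ and may change from line to line.

Taking $h=\pm|I|$ in (R) shows that adjacent intervals of equal length have
comparable masses. By periodicity this is true for long intervals too. So $\sg$ is
doubling, and there is $\kappa\in(0,1/4]$ such that
\begin{equation}\label{e.doub}
c\Big(\frac{|J|}{|I|}\Big)^{1/\kappa}\le\frac{\sg(J)}{\sg(I)}\le
C\Big(\frac{|J|}{|I|}\Big)^{\kappa}\qquad\text{for intervals }J\subset I .
\end{equation}
Define the local spacing $\ell(\theta)<\pi$ by $m(\theta,\ell(\theta))=1$. It is a
$1$-Lipschitz function. With $m=m(\theta,y)$, \eqref{e.doub} gives
$\ell(\theta)\le Cym^{-\kappa}$ when $m\ge1$, and for fixed $q>0$
\begin{equation}\label{e.int}
\int_0^\infty m^qe^{-c\sqrt m}\,\frac{dy}{y}\le C,\qquad
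\int_0^\infty y^{q-1}e^{-c\sqrt m}\,dy\le C\ell(\theta)^q .
\end{equation}

\subsection*{Passing to the disc}

Put $x(z)=(z+z^{-1})/2$ for $|z|<1$, and $m(z)=m(\arg z,1-|z|)$, with $\arg0=0$.
Thus $m(z)\le2n$ measures the distance to the cut in units of the spacing. It
increases as $z$ moves radially inward, and $m(z)\asymp n$ for $|z|\le3/4$.

We regard $e^{-g}$ as a function of $z$:
\begin{equation}\label{e.g}
e^{-g}=(2z)^n\exp\Big(-\int_{-\pi}^{\pi}\log(1-ze^{-i\phi})\,\sg(\phi)\,d\phi\Big).
\end{equation}
By \eqref{e.doub} it is continuous on the closed disc. At $z=e^{i\theta}$ it equals
$\sqrt w\,e^{i\varphi(\theta)}$.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(d\theta/2\pi)$
on the circle. The Hardy space is $H^2$, and $\Pi_-$ is the projection on its
orthogonal complement. We write $k_z(\xi)=(1-\bar z\xi)^{-1}$, so that
$\|k_z\|^2=(1-|z|^2)^{-1}$, and $\check f(\xi)=f(1/\xi)$.

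We need a version of $\sqrt{1-z^2}$ that is modified within one spacing of each
edge. Let $\ell_\pm=\ell(\theta_\pm)$, $r_\pm=e^{-\ell_\pm}$, and
\begin{equation}\label{e.d}
e_\pm(z)=\frac{1-r_\pm}{1\mp r_\pm z},\qquad
d(z)=\frac{(r_+r_-)^{1/4}(1-z^2)}{\sqrt{(1-r_+z)(1+r_-z)}} .
\end{equation}
Equivalently,
\begin{equation}\label{e.d2}
d=(r_+r_-)^{-1/4}\sqrt{1-z^2}\,\sqrt{1-e_+}\,\sqrt{1-e_-}\,.
\end{equation}
On the circle $|d|^2=|1-z^2|\sqrt{(1-|e_+|^2)(1-|e_-|^2)}$, and for
$|\theta-\theta_\pm|\le\pi$
\begin{equation}\label{e.e}
|e_\pm|\asymp\frac{\ell_\pm}{\ell_\pm+|\theta-\theta_\pm|}\le
C\big(1+m(\theta_\pm,|\theta-\theta_\pm|)\big)^{-\kappa}.
\end{equation}

To a complex polynomial $P$ we attach
\[
f_P(z)=P(x(z))\,e^{-g}\,d(z).
\]
It belongs to $H^2$ if $\deg P\le n$. Let $w_0=w|d|^2/|1-z^2|$ on $(-1,1)$ and
$w_0=0$ elsewhere. Then $w_0\le w$, and
\begin{equation}\label{e.iso}
\int|P|^2w_0\,dx=\frac\pi2\|f_P\|^2,\qquad f_P=U\check f_P\ \text{ on the circle.}
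\end{equation}
Here $U=-e^{2i(\varphi+\chi)}$ and
$\chi(\theta)=\theta-\frac12\arg(1-r_+e^{i\theta})-\frac12\arg(1+r_-e^{i\theta})$.
We have $\check U=\bar U$.

\subsection*{Roughness}

Let $\osc(\theta,y)=\inf_a\int_{-y}^y|\sg(\theta+s)-a|\,ds$. It is at most
$m(\theta,y)$. All our errors will be expressed through
\begin{align*}
\eps(\theta)&=\int_0^1\osc(\theta,y)\,e^{-\sqrt{m(\theta,y)}}\,\frac{dy}y
+\ell(\theta)+|e_+(e^{i\theta})|+|e_-(e^{i\theta})|,\\
\delta(z)&=\frac{\|\eps k_z\|}{\|k_z\|}+e^{-\sqrt{m(z)}} .
\end{align*}
The function $\eps$ is even, so $\delta(\bar z)=\delta(z)$. By \eqref{e.int},
$\eps\le C$.

\begin{lemma}\label{l.rough}
$\delta(z)\le Cm(z)^{-\gamma}$.
\end{lemma}

\begin{proof}
The Poisson kernel $|k_z|^2/\|k_z\|^2$ is at most a constant times a convex
combination of functions $1_I/|I|$ with $|I|\le1$ and $\sg(I)\ge cm(z)$. Since
$\eps\le C$, it suffices to prove that the mean of $\eps$ over an interval $I$ with
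$|I|\le1$ is at most $CM^{-\gamma}$, where $M=\sg(I)$. We may assume $M$ large.

We first take the mean with respect to $\sg$. Let $y\le|I|/2$, and divide $I$ into
intervals $I'$ with lengths in $[y/2,y]$. On $I'$ we have $m(\theta,y)\ge\sg(I')$, so
$\int_{I'}\sg e^{-\sqrt m}\le C$. Also $\osc(\theta,y)\le\osc(\theta',2y)$ for
$\theta,\theta'\in I'$. Hence, by (R),
\[
\int_I\sg(\theta)\osc(\theta,y)e^{-\sqrt m}\,d\theta\le
\frac Cy\int_I\osc(\theta,2y)\,d\theta\le C\Big(\frac y{|I|}\Big)^\eta M .
\]
We integrate this against $dy/y$ up to $y_1=|I|M^{-\kappa/2}$. For $y\ge y_1$ we have
$m\ge c\sqrt M$ on $I$, so by \eqref{e.int} that range contributes
$O(e^{-cM^{1/4}})$ to $\eps$. Next, $\ell\le CM^{-\kappa}$ on $I$. Finally, by
\eqref{e.e}, $|e_\pm|\le CM^{-\kappa/2}$ outside a subset of $I$ of $\sg$-mass at most $\sqrt M$.
Altogether $\int_I\eps\sg\le CM^{1-\gamma}$.

To return to Lebesgue measure, let $E\subset I$. Comparing $\sg$ with its average
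over a window of length $h=\sqrt{|E||I|}$ gives
\[
\frac{\sg(E)}{\sg(I)}\le K\Big(\frac h{|I|}\Big)^\eta+C\frac{|E|}h
\le C\Big(\frac{|E|}{|I|}\Big)^{\eta/2}.
\]
This is the $A_\infty$ condition. By a theorem of Coifman and Fefferman \cite{CF}
it implies the reverse inequality $|E|/|I|\le C(\sg(E)/\sg(I))^c$. We apply this to
$E=\{\eps>M^{-\gamma/2}\}\cap I$, which has $\sg(E)/\sg(I)\le CM^{-\gamma/2}$.
\end{proof}

The phase of $U$ increases quickly, so $U$ is nearly analytic in the disc and
small there. The next lemma makes this precise. We use a nonanalytic extension
of the phase, as in \cite{MM}, of the kind introduced by Beurling and Ahlfors
\cite{BA}.

\begin{lemma}\label{l.osc}
For $z,\zeta$ in the disc,
\[
\|\Pi_-(U\check k_z)\|\le C\delta(z)\|k_z\|,\qquad
|\langle U\check k_z,k_\zeta\rangle|\le C\big(\delta(z)+\delta(\zeta)\big)\|k_z\|\|k_\zeta\| .
\]
\end{lemma}

\begin{proof}
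Let $j(s)=\frac12+i\operatorname{sgn}s$. At the point $e^{i\theta-y}$ define
\[
\Psi=\int_{-1}^1j(s)\,\varphi(\theta+ys)\,ds,\qquad
\UU=-(1-y)_+\,e^{2i\chi(\theta)+2i\Psi}.
\]
Then $\UU$ is continuous on the closed disc and equals $U$ on the circle. Since
$\im\Psi=\pi\int_0^1m(\theta,ys)\,ds\ge cm(\theta,y)$, we have $|\UU|\le e^{-cm}$.
Moreover
\[
\Psi_\theta+i\Psi_y=\pi\int_{-1}^1j(s)(1+is)\,\sg(\theta+ys)\,ds,\qquad
\int_{-1}^1j(s)(1+is)\,ds=0,
\]
so $|\Psi_\theta+i\Psi_y|\le C\osc(\theta,y)/y$. We also have
$|\chi'|\le C+C\sum_\pm|e_\pm|^2/\ell_\pm$ and $\ell(\theta)\le C\ell_\pm/|e_\pm|$.
With \eqref{e.int} these bounds give
\begin{equation}\label{e.dbar}
\int_0^1|\UU_\theta+i\UU_y|\,dy\le C\eps(\theta).
\end{equation}

Let $B_a(\xi)=(\xi-a)/(1-\bar a\xi)$. We claim that for $h\in H^2$ and $a,b$ in the
disc,
\begin{equation}\label{e.claim}
\Big|\oint U\,\frac{k_ah}{B_aB_b}\,d\xi\Big|\le
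C\big(\delta(a)+\delta(b)\big)\|k_a\|\|h\| .
\end{equation}
By density we may take $h$ to be a polynomial. Multiply $\UU$ by a cutoff that
vanishes for $|\xi-a|\le(1-|a|)/4$, equals one for $|\xi-a|\ge(1-|a|)/2$, and has
gradient at most $C/(1-|a|)$. Do the same at $b$. On the remaining support
$|B_aB_b|\ge c$. Now apply Stokes' theorem.

The terms where $\bar\partial$ falls on a cutoff are at most
$C(e^{-cm(a)}+e^{-cm(b)})\|k_a\|\|h\|$, because
$|k_ah|(\xi)\le\|k_a\|\|h\|/(1-|\xi|^2)$. By \eqref{e.dbar}, the remaining term is at
most $C\int\eps|k_a|h^*d\theta$, where $h^*$ is the radial maximal function. The
Hardy--Littlewood inequality $\|h^*\|\le C\|h\|$ proves \eqref{e.claim}.

The lemma follows from \eqref{e.claim}, since $k_a/B_a=1/(\xi-a)$ and
\[
\langle U\check k_z,\overline{\xi h}\rangle=\oint\frac{U\xi h}{\xi-\bar z}\frac{d\xi}{2\pi i},
\qquad
\langle U\check k_z,k_\zeta\rangle=\oint\frac{U\xi}{(\xi-\bar z)(\xi-\zeta)}\frac{d\xi}{2\pi i}.
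\qedhere
\]
\end{proof}

\section{The reproducing kernel}

\subsection*{A product over the quantiles}

We have to correct a nearly analytic function to an exact $f_P$. For this we
compare $w_0$ with a Bernstein--Szeg\H o weight. That weight is built from a product
with one factor for each unit of mass, as in \cite{J}. Discretizations of this kind
are standard \cite{T,LySe}.

\begin{lemma}\label{l.proj}
If $f\in L^2$ and $f=U\check f$, there is $P$ with $\deg P\le n$ and
$\|f-f_P\|\le C\|\Pi_-f\|$.
\end{lemma}

\begin{proof}
Add to $\sg$ one half of the harmonic measure of $r_+$ and one half of that of $-r_-$.
The result $\tilde\sg$ is even and uniformly doubling, and has mass $2n+1$ per period.
Divide $[0,2\pi]$ into intervals $I_j$ of unit $\tilde\sg$-mass, with barycentres
$\phi_j$. The polynomial
\[
E(z)=\prod_{j=1}^{2n+1}\big(1-ze^{-|I_j|-i\phi_j}\big)
\]
is real and has no zeroes in the closed disc. Up to an additive constant,
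$\log|E(e^{i\theta})|-\int\log|1-e^{i(\theta-\phi)}|\,d\tilde\sg(\phi)$ is the sum of the
terms
\[
T_j=\frac12\log\Big(\sin^2\frac{\theta-\phi_j}2+\sinh^2\frac{|I_j|}2\Big)
-\int_{I_j}\log\Big|\sin\frac{\theta-\phi}2\Big|\,d\tilde\sg(\phi).
\]

Let $R_j$ be $|I_j|$ plus the circular distance from $\theta$ to $I_j$. Then
$|T_j|\le C|I_j|^2/R_j^2$. If $R_j\ge2|I_j|$, this is Taylor's formula about the
barycentre. Otherwise both parts of $T_j$ equal $\log|I_j|+O(1)$, by \eqref{e.doub}
for $\tilde\sg$.

Let $\tilde\ell$ be the spacing of $\tilde\sg$ at $\theta$, so that $R_j\ge\tilde\ell$.
The intervals with $2^k\tilde\ell\le R_j<2^{k+1}\tilde\ell$ have total length at most
$C2^k\tilde\ell$. By doubling each of them has $|I_j|/R_j\le C2^{-ck}$. Therefore
$\sum|T_j|\le C$.

In view of \eqref{e.g} and \eqref{e.d}, we can now choose a constant $c_0$ so that
\[
h=\frac{c_0\,z^n(1-z^2)}{E\,e^{-g}\,d}
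\]
has $|h|\asymp1$ on the circle. As $h$ is analytic, and continuous and nonzero on the
closed disc, $|h|\asymp1$ inside as well. The function
$B=Uh/\check h=-z^{2n+2}\check E/E$ is a finite Blaschke product, and $B\check B=1$.

Put $F=fh$, so that $F=B\check F$. Put $F_-=\Pi_-F$ and $G=F-F_--B\check F_-$. Then
$G\in H^2$ and $G=B\check G$. Hence $GE\in H^2$ and $GE=-z^{2n+2}\check G\check E$. It
follows that $z^{-n-1}GE$ is a Laurent polynomial of degree at most $n+1$ which is
odd under $z\to1/z$. So $GE=c_0z^n(1-z^2)P(x(z))$ with $\deg P\le n$, which says
$G/h=f_P$. Finally $F_-=\Pi_-(h\Pi_-f)$, and so
$\|f-f_P\|\le C\|F_-\|\le C\|\Pi_-f\|$.
\end{proof}

\subsection*{Local bounds and the edges}

For complex $\om$ put $A_P(\om)=|P(\cos\om)e^{-g(\cos\om)}|$. This is an even function.

\begin{lemma}\label{l.local}
Let $P$ be any polynomial, let $\theta_0$ be real, and let $\ell=\ell(\theta_0)$. In the
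disc $|\om-\theta_0|<4\ell$ we have $A_P=|S|e^{-g_0}$, and for real $\om$ also
$P|e^{-g}|=Se^{-g_0}$. Here $S$ is holomorphic and $g_0$ is real, with $|g_0|\le C$ and
$|g_0(\om)-g_0(\om')|\le C(|\om-\om'|/\ell)^{\kappa/2}$. Moreover
\[
(|\sin\theta_0|+\ell)\sup_{|\om-\theta_0|\le2\ell}A_P^2\le
\frac C{\ell^2}\iint_\Omega|f_P(e^{i\om})|^2 ,
\]
where $\Omega$ consists of the upper halves of the discs $|\om\mp\theta_0|<3\ell$.
\end{lemma}

\begin{proof}
The Riesz measure of $\re g(\cos\om)$ is $\sg(\phi)d\phi$ on the real axis. Put
\[
g_0(\om)=\int_{\theta_0-4\ell}^{\theta_0+4\ell}\log\frac{|\om-\phi|}{\ell}\,\sg(\phi)\,d\phi .
\]
The bounds on $g_0$ hold because $\sg(J)\le C(|J|/\ell)^\kappa$ in the range of
integration. In the disc, $\re g-g_0=\re g_1$, with $g_1$ holomorphic and real on the
axis. Take $S=P(\cos\om)e^{-g_1}$.

On $\Omega$ we have $|d(e^{i\om})|^2\ge c|\sin\om|^2/(|\sin\theta_0|+\ell)$, by
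\eqref{e.d} and the Lipschitz property of $\ell$. For a fixed proportion of the radii
$R\in[5\ell/2,3\ell]$, the circle $|\om-\theta_0|=R$ keeps a distance $c\ell$ from
$\pi\mathbb Z$. On such a circle $|\sin\om|\ge c(|\sin\theta_0|+\ell)$. Apply Cauchy's
formula to $S$ on these circles and average over $R$. On their lower halves use
$A_P(\om)=A_P(-\om)$.
\end{proof}

We will often combine this with the bound $\iint_\Omega|F|^2\le C\ell\|F\|^2$ for
$F\in H^2$.

\begin{lemma}\label{l.edge}
Let $\deg P\le n$. Then $|Pe^{-g}|^2\le C\ell_\pm^{-2}\|e_\pm f_P\|^2$ for $\pm x\ge1$,
and
\[
\int|P|^2(w-w_0)\,dx\le C\big(\|e_+f_P\|^2+\|e_-f_P\|^2\big).
\]
\end{lemma}

\begin{proof}
Consider the right edge. For $\theta_0=0$ we have $|e_+|\ge c$ on $\Omega$. So Lemma
\ref{l.local} gives $A_P^2\le C\ell_+^{-2}\|e_+f_P\|^2$ for $|\om|\le2\ell_+$. For
$0<z\le r_+$ the same bound follows from
\[
|e_+f_P|^2\le\frac{\|e_+f_P\|^2}{1-z^2},\qquad |e_+|\ge\frac{c\ell_+}{1-z^2},\qquad
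|d|^2\ge c(1-z^2).
\]
This proves the first claim. By (E) and \eqref{e.int},
\[
\int_{\cos\ell_+}^\infty e^{-2\Phi}dx\le C\ell_+^2+\int_0^\infty e^{-2m(0,s)/K}s\,ds\le C\ell_+^2 .
\]
So the range $x\ge\cos\ell_+$ contributes at most $C\|e_+f_P\|^2$ to $\int|P|^2w$. The
left edge is treated in the same way. On the rest of $(-1,1)$ we have $w\le Cw_0$,
and hence $w-w_0\le C(|e_+|^2+|e_-|^2)w_0$.
\end{proof}

\subsection*{The approximate kernel}

In the disc the Christoffel--Darboux kernel takes the form
\[
\KK(\zeta,z)=\pi\sum_{k=0}^nf_{p_k}(\zeta)f_{p_k}(z).
\]

\begin{lemma}\label{l.kernel}
For $z,\zeta$ in the disc, $\|\KK(\cdot,z)\|\le2\|k_z\|$ and
\begin{align}
\|\KK(\cdot,\bar z)-k_z-U\check k_z\|&\le C\delta(z)\|k_z\|,\label{e.K1}\\
\Big|\KK(\zeta,z)-\frac1{1-z\zeta}\Big|&\le
C\big(\delta(z)+\delta(\zeta)\big)\|k_z\|\|k_\zeta\| .\label{e.K2}
\end{align}
\end{lemma}

\begin{proof}
Embed the polynomials of degree at most $n$ in
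$L^2(d\theta/2\pi)\oplus L^2(\frac2\pi(w-w_0)dx)$ by $P\mapsto(f_P,P)$. By
\eqref{e.iso} the squared norm of the image is $\frac2\pi\int|P|^2w$.

Put $s_z=\frac12(k_z+U\check k_z)$. The map $f\mapsto U\check f$ is a self-adjoint
involution fixing $f_P$, so $\langle f_P,s_z\rangle=f_P(z)$. Hence the orthogonal
projection of $(s_z,0)$ on the embedded polynomials has first component
$\frac12\KK(\cdot,\bar z)$. This gives the norm bound.

For \eqref{e.K1} it is now enough to exhibit one polynomial close to $(s_z,0)$. Lemmas
\ref{l.proj} and \ref{l.osc} give $P$ with $\|s_z-f_P\|\le C\delta(z)\|k_z\|$. By Lemma
\ref{l.edge} its second component has norm at most
\[
C\sum_\pm\|e_\pm s_z\|+C\|s_z-f_P\|\le C\delta(z)\|k_z\| .
\]
This proves \eqref{e.K1}. Pairing with $k_\zeta$, using Lemma \ref{l.osc} and replacing
$z$ by $\bar z$, we obtain \eqref{e.K2}.
\end{proof}

\section{Orthogonal polynomials --- proof of Theorem \ref{t.main}}

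\subsection*{From one scale to the next}

Let $u=\sqrt\pi f_{p_n}$ and $v(z)=zu(z)$. We have
$x(z)-x(\zeta)=(\zeta-z)(1-z\zeta)/(2z\zeta)$, so the Christoffel--Darboux formula
reads
\[
W(\zeta,z):=(\zeta-z)(1-z\zeta)\KK(\zeta,z)=v(\zeta)\tilde v(z)-\tilde v(\zeta)v(z),
\]
where $\tilde v$ is a positive multiple of $zf_{p_{n+1}}$. This yields a three point
identity, familiar from the theory of de Branges spaces \cite{dB}:
\begin{equation}\label{e.three}
v(\zeta)\,W(z,\bar z)=v(z)\,W(\zeta,\bar z)-\overline{v(z)}\,W(\zeta,z).
\end{equation}

\begin{lemma}\label{l.descent}
There is a constant $m_0$ such that $|u(z)-1|\le Cm(z)^{-\gamma}\le\frac12$ whenever
$m(z)\ge m_0$.
\end{lemma}

\begin{proof}
We have $\KK(\zeta,0)=u(\zeta)u(0)$ and $u(0)>0$. So \eqref{e.K2} and Lemma
\ref{l.rough} give $u(\zeta)=1+O(n^{-\gamma})$ for $|\zeta|\le3/4$.

Next we describe one step. For $\im z>0$ let $L_z$ be the affine function with real
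coefficients that agrees with $v$ at $z$:
\[
L_z(\zeta)=\frac{v(z)(\zeta-\bar z)-\overline{v(z)}(\zeta-z)}{z-\bar z}.
\]
Suppose that $y=1-|z|\asymp1-|\zeta|$, that $|\zeta-z|\le Cy$, and that $y\le C\im z$.
Suppose also that $\delta=\delta(z)+\delta(\zeta)$ is small. Then
$|1-\bar z\zeta|\le Cy$, while $|\zeta-\bar z|$ and $|1-z\zeta|$ are at most $C\im z$. By
\eqref{e.K2}, each of the three values of $W$ in \eqref{e.three} equals the difference
of its arguments up to $O(\delta\im z)$. Hence
\begin{equation}\label{e.step}
v(\zeta)=L_z(\zeta)+O\big(\delta\,|v(z)|\big).
\end{equation}

Now let $|z_*|>3/4$ and $m(z_*)\ge m_0$. By symmetry we may take $\im z_*\ge0$. Choose
$J$ with $2^{-J}\asymp1-|z_*|$, and put
\[
z_j=z_*+2^{-j}(i/2-z_*)\quad(0\le j\le J),\qquad z_{J+1}=z_* .
\]
For $j\le J$ we have $1-|z_j|\asymp2^{-j}$ and $\im z_j\ge2^{-j-1}$. By \eqref{e.doub},
$m(z_j)\ge c2^{\kappa(J-j)}m(z_*)$. Lemma \ref{l.rough} then shows that
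$\delta_j=\delta(z_j)+\delta(z_{j+1})$ satisfies
\[
\sum_j\delta_j\le Cm(z_*)^{-\gamma}.
\]
So \eqref{e.step} applies to consecutive points if $m_0$ is large.

A real affine function $T$ obeys $|T(\zeta)|\le|T(z)|(1+|\zeta-z|/\im z)$. Apply this to
$T=L_{z_{j+1}}-L_{z_j}$ with $j<J$. By \eqref{e.step}, its value at $z_{j+1}$ is
$O(\delta_j|v(z_j)|)$. The same bound therefore holds at all later points of the chain.
Since $L_{z_0}(\zeta)=\zeta+O(n^{-\gamma})$ in the disc, telescoping gives
\[
|v(z_l)-z_l|\le Cn^{-\gamma}+C\sum_{j<l}\delta_j|v(z_j)|,\qquad l\le J+1 .
\]
For large $m_0$ we get $|v(z_l)|\le2$ by induction. The case $l=J+1$ then proves the
lemma.
\end{proof}

\subsection*{Counting the zeroes: part (a)}

Let $D(t)=\#\{k:x_k>t\}-\mu(t,\infty)$, and let $D^*$ be its Poisson extension to the
lower half-plane. Integration by parts gives
\[
\log(p_ne^{-g})(X)=\text{const}+\int\frac{D(t)}{t-X}\,dt .
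\]
Let $\im z>0$ and $m(z)\ge m_0$. Lemma \ref{l.descent} holds along the whole radius from
$0$ to $z$, which fixes the branch of the argument. We obtain
\begin{equation}\label{e.poisson}
\pi D^*(x(z))=\arg d(z)+O\big(m(z)^{-\gamma}\big),\qquad |D^*(x(z))|\le1 .
\end{equation}
The second bound uses $|\arg d|\le3\pi/4$, from \eqref{e.d2}, and $|\arg u|\le\pi/6$.

We need to recognize such points in the $x$-plane. For $X=x(z)$ we claim that
\begin{equation}\label{e.conv}
\mu\{t:|t-X|\le20\dist(X,[-1,1])\}\le Cm(z).
\end{equation}
Indeed $|X-\cos\phi|=|z-e^{i\phi}||z-e^{-i\phi}|/(2|z|)$. With $\theta=\arg z$, we have
$|z-e^{-i\theta}|\le3|z-e^{-i\phi}|$ for all $\phi\in[0,\pi]$. So
$|X-\cos\phi|\le20|X-\cos\theta|$ forces $|z-e^{i\phi}|\le60(1-|z|)$, and doubling gives
\eqref{e.conv}.

Let $M_1$ be $m_0$ times the constant in \eqref{e.conv}, and let $M=\sup|D|\le n$. We may
assume $M>M_1+1$. Choose $t_0$ with $|D(t_0)|\ge M-1$, and $R$ with
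$\mu[t_0-R,t_0+R]=M_1$. The counting function is monotone. So on one of the two halves
of this interval $D$ keeps its sign and $|D|\ge M-1-M_1$.

Let $X$ lie at distance $R/10$ below the midpoint of that half. By \eqref{e.conv}, the
bound \eqref{e.poisson} applies at $X$. The harmonic measure of the half interval, seen
from $X$, is $\frac2\pi\arctan5>\frac34$. Hence
\[
1\ge\tfrac34(M-1-M_1)-\tfrac14M ,
\]
which proves (a).

\subsection*{The envelope: part (b)}

Let $\theta_0\in[0,\pi]$, $\xi_0=e^{i\theta_0}$ and $\ell=\ell(\theta_0)$. For $0<s\le1$
consider
\begin{equation}\label{e.z}
z=\xi_0+s(i/2-\xi_0).
\end{equation}
Then $1-|z|\asymp s$, $\im z\ge s/2$ and $m(z)\asymp m(\theta_0,s)$. Enlarging $m_0$ if
necessary, for $m(z)\ge m_0$ we have $|v(z)|\le2$ and $|W(z,\bar z)|\ge\im z$. For
$\zeta$ within $Cs$ of $\xi_0$ or of $\bar\xi_0$ it follows that
\begin{equation}\label{e.ratio}
\Big|\frac{W(\zeta,\bar z)}{W(z,\bar z)}\Big|\le Cs|\KK(\zeta,\bar z)|,\qquad
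\Big|\frac{W(\zeta,z)}{W(z,\bar z)}\Big|\le Cs|\KK(\zeta,z)| .
\end{equation}

Take $s=C_1\ell$, with $C_1$ so large that $m(z)\ge m_0$. Since $\ell\le Cn^{-\kappa}$, this is
possible once $n$ exceeds a constant $n_0$. From \eqref{e.three}, \eqref{e.ratio} and
$\|\KK(\cdot,z)\|^2\le C/s$ we get $\iint_\Omega|u|^2\le C\ell^2$. If $n\le n_0$ the same
bound holds, because $\ell\asymp1$ and $\|u\|^2\le2$. Lemma \ref{l.local} now gives (b) on
$[-1,1]$.

In particular $|f_{p_n}|\le C$ on the circle, so $\|e_\pm f_{p_n}\|^2\le C\ell_\pm$. For
$\pm x>1$ and $y=\sqrt{x^2-1}$, Lemma \ref{l.edge} and (E) give
\[
p_n^2w\,y\le C\frac y{\ell_\pm}\,e^{-2m(\theta_\pm,y)/K}\le C .
\]
This completes the proof of (b).

\subsection*{Regular points: part (c)}

Let $\theta_0$ satisfy \eqref{e.reg}. For bounded $L$ the claims follow from (a) and (b),
so let $L$ be large. Take $z$ as in \eqref{e.z}, with
\[
s=Y/\lm,\qquad Y=L^{\kappa^2/2}.
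\]
Then $m(z)\asymp Y$, $\im z\ge cL/\lm$ and $s\le CY/L$.

On the middle half of $J$ we have $\ell\asymp1/\lm\le C/L$, and $|e_\pm|\le CL^{-\kappa}$
by \eqref{e.e}. There $\osc\le\min(1/L,m)\le\sqrt{m/L}$ for $y\le L/(2\lm)$, while
$m\ge cL$ for larger $y$. Hence $\eps\le CL^{-\kappa}$ on the middle half. The Poisson
kernel of $z$ has mass $O(Y/L)$ outside it. Therefore
\[
\delta(z)\le CL^{-\kappa}.
\]

Define
\[
T(\xi)=\frac{v(z)\,W(\xi,\bar z)}{\xi\,W(z,\bar z)}.
\]
Expanding $W$ in terms of $v$ and $\tilde v$ shows that $T=\sqrt\pi f_H$, where
\begin{equation}\label{e.H}
H=\tfrac12p_n+i(ap_n+bp_{n+1}),\qquad a,b\text{ real},\quad b\ne0 .
\end{equation}
By \eqref{e.K1}, $\KK(\cdot,\bar z)=k_z+U\check k_z+\mathcal E$ with
$\|\mathcal E\|\le CL^{-\kappa}s^{-1/2}$. On the circle this means
\[
W(\xi,\bar z)=(\xi-\bar z)+U\xi(1-\bar z\xi)+(\xi-\bar z)(1-\bar z\xi)\mathcal E(\xi).
\]
With Lemma \ref{l.descent} we obtain, for $\xi=e^{i\theta}$ and $|\theta-\theta_0|\le2s$,
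\begin{equation}\label{e.T}
T=1+O(Y^{-\gamma})+O\big(s|\mathcal E(\xi)|\big).
\end{equation}

To remove the last term we use continuity. By \eqref{e.ratio}, Lemma \ref{l.local}
applied to $H$ gives $\sin\theta\,|S|^2\le CY$ within two spacings of any such
$\theta$. On the circle $T=\sqrt\pi\,Se^{-g_0}e^{i\varphi}d$. Cauchy's estimate for $S$,
the H\"older bounds for $g_0$ and $\varphi$, and $|d'/d|\le C/\sin\theta$ give
\[
|T(e^{i\theta})-T(e^{i\theta'})|\le C\sqrt Y\,(\lm|\theta-\theta'|)^{\kappa/2},\qquad
|\theta-\theta'|\le c/\lm .
\]
Let $|\theta-\theta_0|\le s$. By the bound on $\|\mathcal E\|$, there is $\theta'$ within
$L^{-\kappa}/\lm$ of $\theta$ at which $s|\mathcal E|\le C\sqrt YL^{-\kappa/2}$. Moving
from $\theta'$ to $\theta$ changes $T$ by $O(L^{-\kappa^2/4})$. So \eqref{e.T} gives
$T=1+O(L^{-\gamma})$ throughout $|\theta-\theta_0|\le s$.

Put $\psi=\varphi+\theta/2-\pi/4$. By \eqref{e.d2}, we have shown that in this window
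\begin{equation}\label{e.Hasy}
\sqrt{2\pi w\sin\theta}\;H(\cos\theta)=e^{-i\psi}\big(1+O(L^{-\gamma})\big).
\end{equation}
Since $p_n=2\re H$ on the real line, \eqref{e.pr} follows.

It remains to identify the label of each zero. The Wronskian of $p_n$ and $p_{n+1}$ does
not vanish on the real line, so by \eqref{e.H} the argument of $H$ is strictly monotone.
By \eqref{e.Hasy}, a branch $\vartheta$ of $-\arg H$ satisfies
$\vartheta=\psi+O(L^{-\gamma})$ in the window. It increases with $\theta$, and the zeroes
are exactly the points where $\vartheta\in\pi(\mathbb Z+\frac12)$. Thus, away from the
zeroes,
\[
\#\{k:x_k>\cos\theta\}=\lfloor\vartheta/\pi+\tfrac12\rfloor+j
\]
in the window, for some integer $j$. We claim that $j=0$.

Write $o(1)$ for quantities that tend to zero uniformly as $L\to\infty$. In the window
\[
D=j+\frac{\theta_0}{2\pi}-\frac14+
\big(\lfloor\vartheta/\pi+\tfrac12\rfloor-\vartheta/\pi\big)+o(1),
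\]
and $\vartheta/\pi=\text{const}+\lm\theta+o(1)$ by \eqref{e.reg}. Let
$z'=(1-\sqrt Y/\lm)\xi_0$. The Poisson kernel of $x(z')$ has mass $1-o(1)$ in the window,
and varies on a scale of $\sqrt Y$ periods of the sawtooth in brackets. The sawtooth has
mean zero, and $|D|\le C$ outside the window by (a). Hence
\[
D^*(x(z'))=j+\frac{\theta_0}{2\pi}-\frac14+o(1).
\]
On the other hand $m(z')\asymp\sqrt Y$, and $\arg d(z')=\theta_0/2-\pi/4+o(1)$ by
\eqref{e.d2}. So \eqref{e.poisson} forces $j=0$. At the zero $x_k$ we therefore have
$\vartheta=\pi(k-\frac12)$, which is \eqref{e.bs}. Theorem \ref{t.main} is proved.

\section{Two families of examples}

The following criterion makes (R) easy to check. We write $3I$ for the interval with the
same centre as $I$ and three times its length.

\begin{lemma}\label{l.crit}
Let $\Sigma$ be a nonempty $2\pi$-periodic set with at most $K_1$ points per period, and let
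$q>1$. Suppose that $\sg$ is $C^1$ off $\Sigma$ and that
\[
|\sg'(\theta)|\le\frac{K_1\sg(\theta)}{\dist(\theta,\Sigma)},\qquad
\Big(\frac1{|I|}\int_{3I}\sg^q\Big)^{1/q}\le K_1\frac{\sg(I)}{|I|}\quad(|I|\le1).
\]
Then {\rm(R)} holds, with constants depending only on $K_1$ and $q$.
\end{lemma}

\begin{proof}
Let $\tau=2\sqrt{|h||I|}$. By the first hypothesis, the points at distance at least $\tau$
from $\Sigma$ contribute at most $C(|h|/\tau)\sg(3I)$ to the integral in (R). By the second
hypothesis and H\"older's inequality, $\sg(3I)\le C\sg(I)$, and the other points contribute at
most $C(\tau/|I|)^{1-1/q}\sg(I)$.
\end{proof}

\subsection*{Log-concave weights}

We prove Theorem \ref{t.convex}. In this subsection all constants are absolute. The point
is that the density of any convex potential is a mixture of explicit ones, and that (R) is
preserved by mixing.

For $0<\phi<\pi$ consider the probability measure on $[-1,1]$ whose Stieltjes transform is
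\[
g_\phi'(x(z))=\frac2{\sin\phi}\sum_{k\ge1}\frac{\sin k\phi}k\,z^k .
\]
Taking real and imaginary parts on the circle, we find the derivative of its potential on
the cut, and its angular density:
\[
Q_\phi'(\cos\theta)=\frac{\pi1_{\theta<\phi}-\phi}{\sin\phi},\qquad
\sg_\phi(\theta)=\frac{\sin\theta}{\pi\sin\phi}
\log\bigg|\frac{\sin\frac{\theta+\phi}2}{\sin\frac{\theta-\phi}2}\bigg| .
\]
The limiting cases are $Q_0'=-1$, $\sg_0=(1+\cos\theta)/\pi$ and $Q_\pi'=1$,
$\sg_\pi=(1-\cos\theta)/\pi$. They describe hard walls.

\subsubsection*{The mixture}

We may take $Q$ lower semicontinuous. It is convex and grows at least linearly. So the
Mhaskar--Saff functional \cite{ST}
\[
n\log(b-a)-\frac1\pi\int_0^\pi Q\Big(\frac{a+b}2+\frac{b-a}2\cos\theta\Big)d\theta
\]
attains its maximum, and we normalize a maximizing interval to be $[-1,1]$. Moving either
endpoint inward, and using monotone convergence of difference quotients, we see that
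$Q'(\cos\theta)$ is integrable and that
\begin{align*}
\Lambda_0&=\frac n2-\frac1{2\pi}\int_0^\pi Q'(\cos\theta)(1+\cos\theta)\,d\theta\ge0,\\
\Lambda_\pi&=\frac n2+\frac1{2\pi}\int_0^\pi Q'(\cos\theta)(1-\cos\theta)\,d\theta\ge0 .
\end{align*}
If $Q$ is finite somewhere to the right of $1$, that endpoint can also be moved outward, and
then $\Lambda_0=0$. The same holds for $\Lambda_\pi$ on the left.

Let $\Lambda$ be the measure on $[0,\pi]$ with these atoms at the ends, which on $(0,\pi)$ is
the image of $\pi^{-1}\sqrt{1-t^2}\,dQ'(t)$ under $t=\cos\phi$. Integration by parts shows
that its mass is $n$. On $(-1,1)$ we have $Q'=\int Q_\phi'\,d\Lambda$, because both sides have
the same derivative and the same mean $\Lambda_\pi-\Lambda_0$ in $\theta$. So the measure $\mu$
with
\begin{equation}\label{e.mix}
\sg=\int\sg_\phi\,d\Lambda(\phi)
\end{equation}
has mass $n$, and $\Phi$ is constant on $(-1,1)$. We take this constant to be zero. The proof
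of (E) below shows that $\Phi\ge0$ outside, so $\mu$ is the equilibrium measure.

\subsubsection*{The conditions (R) and (E)}

For $0<\theta<\pi$, the logarithm in $\sg_\phi$ equals $\log\coth(|q|/2)$, where
$q=\log(\tan\frac\theta2/\tan\frac\phi2)$. We have $dq/d\theta=1/\sin\theta$, and
$|q|\asymp|\theta-\phi|/\sin\theta$ when $|q|\le1$. It follows that
\begin{equation}\label{e.logder}
\frac{|\sg_\phi'|}{\sg_\phi}\le\frac C{\sin\theta}
+\frac C{|\theta-\phi|\,\log\big(2+\sin\theta/|\theta-\phi|\big)} .
\end{equation}
By symmetry let $\phi\le\pi/2$. The same formula gives
\[
\sg_\phi(\theta)\asymp\frac{\theta^2(\pi-|\theta|)^2}{\theta^2+\phi^2}\,
\log\bigg(2+\frac\phi{\big||\theta|-\phi\big|}\bigg),\qquad|\theta|\le\pi .
\]
The supremum of the first factor over $3I$ is at most $C$ times its mean over $I$. The
quadratic mean of the second factor over $3I$ is at most $C$ times its infimum over $I$. So
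Lemma \ref{l.crit} applies uniformly in $\phi$, with exponent $2$ and
$\Sigma=\{0,\pi,\pm\phi\}+2\pi\mathbb Z$. By \eqref{e.mix} and the triangle inequality, $\sg$
satisfies (R).

For (E), let $x>1$ and $Q(x)<\infty$. Then $\Lambda_0=0$, so
$Q'(1-)=\int g_\phi'(1)\,d\Lambda=g'(1)$. By convexity, for $1<x'<x$,
\[
\Phi'(x')\ge g'(1)-g'(x')=\int\frac{x'-1}{(1-t)(x'-t)}\,d\mu(t).
\]
Put $a=\min(x-1,2)$. Keeping only $t\ge1-a$ and $x'\ge(1+x)/2$, we get
\[
\Phi(x)\ge\frac{x-1}{6a}\,\mu[1-a,1].
\]
By doubling and periodicity this is at least $c\,m(0,\sqrt{x^2-1})$. The left side is the same.
Hence Theorem \ref{t.main} applies with absolute constants.

\subsubsection*{Regularity of interior points}

Let $x=\cos\theta_0$ have mass at least $M$ on each side, with $M$ large, and let
$1\le L\le\sqrt M$. Let $J$ be the interval centred at $\theta_0$ with $\sg(J)=2L$, and put
$\lm=2L/|J|$. By \eqref{e.doub}, $r:=\sin\theta_0/|J|\ge cM^{\kappa/2}$.

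We claim that the mean oscillation of each $\sg_\phi$ on $J$ is at most $C/\log r$ times its
mean. If $\dist(\phi,J)\ge|J|$, this follows from \eqref{e.logder}. Otherwise, on $J$,
\[
\pi\sg_\phi=\big(1+O(1/r)\big)\Big(\log\frac{\sin\theta_0}{|\theta-\phi|}+O(1)\Big),
\]
which has bounded mean oscillation and mean at least $c\log r$.

Mixing gives $\int_J|\sg-\lm|\le CL/\log M$. So $x$ is $L$-regular with $L=c\sqrt{\log M}$, and
part (c) gives the stated estimates. For bounded $M$ they follow from (a) and (b).

Finally, by (a) the zero $x_k$ has mass at least $\min(k,n+1-k)-C$ on each side. Since
$k-\frac14-\frac\theta{2\pi}$ lies in $[k-\frac34,k-\frac14]$, we obtain \eqref{e.inter}. Theorem
\ref{t.convex} is proved.

\subsection*{Multicritical ensembles}

We prove Theorem \ref{t.janik}. Now $1<p<2$, and constants may depend on $p$. Put
\[
h(s)=2p\big[(2p-1)s^{2p-1}-(p-1)s^{p-1}\big].
\]
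We superpose the arcsine laws of the intervals $[-s,s]$ with the signed weight $h$. For $x>0$
this gives
\[
\frac12V'(x)=\int_0^x\frac{h(s)\,ds}{\sqrt{x^2-s^2}},\qquad
\rho(x)=\frac1\pi\int_x^1\frac{h(s)\,ds}{\sqrt{s^2-x^2}}\quad(x<1),
\]
and we extend $V$ and $\rho$ evenly. The logarithmic potential of such an arcsine law has
derivative $(x^2-s^2)^{-1/2}1_{x>s}$ for $x>0$. So $\rho$ solves the saddle point equation for
$V$ on $(-1,1)$. The potential is a combination of $|x|^p$ and $|x|^{2p}$. Also $\int_0^1h=1$ and
$\int_0^1h(s)\,ds/s=0$, so $\rho$ has mass one and $\rho(0)=0$. Hence $V$ is the potential of
\cite{J}.

We check that $\rho$ is positive and find its size. Substituting $s=x\tau$ gives
$\rho(x)=\frac{2p}\pi x^{2p-1}F(1/x)$, where $F(1)=0$, $F'(T)=pT^{p-1}G(T)$, and
\[
G(T)=\frac{T^p}{\sqrt{T^2-1}}-(p-1)\int_1^T\frac{\tau^{p-1}d\tau}{\sqrt{\tau^2-1}} .
\]
We have $G'(T)=-T^{p-1}(T^2-1)^{-3/2}<0$, and
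\[
G(\infty)=1-(p-1)\int_1^\infty\tau^{p-2}\Big(\frac\tau{\sqrt{\tau^2-1}}-1\Big)d\tau>0 .
\]
The inequality holds because the bracket has integral one and $(p-1)\tau^{p-2}<1$. Thus
$G\asymp T/\sqrt{T^2-1}$. Integrating, we find $\rho(x)\sim c_\al|x|^\al$ at the origin, with
$c_\al=2pG(\infty)/\pi$, and
\[
\sg\asymp N|\cos\theta|^\al\sin^2\theta,\qquad
|\sg'|\le\frac{C\sg}{\dist(\theta,\frac\pi2\mathbb Z)} .
\]
Lemma \ref{l.crit} gives (R).

For $s\ge1$ we have $h(s)\ge2p^2s$. Hence for $x>1$
\[
\Phi'(x)=N\int_1^x\frac{h(s)\,ds}{\sqrt{x^2-s^2}}\ge2p^2N\sqrt{x^2-1}.
\]
Since $m(0,y)\le CN\min(y^3,y)$, this gives (E). It also confirms that $N\rho\,dx$ is the
equilibrium measure.

Let $x=\cos\theta_0$, let $M$ be as in Theorem \ref{t.janik}, and put
$a=\dist(\theta_0,\frac\pi2\mathbb Z)$. Then $a\,\sg(\theta_0)\ge cM$. For $L\le cM$, the interval
$J$ of mass $2L$ centred at $\theta_0$ has $|J|\le CaL/M$. With $\lm=2L/|J|$ it follows that
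$\int_J|\sg-\lm|\le CL^2/M$. So for large $M$ the point is $cM^{1/3}$-regular. This proves the
stated estimates, the case of bounded $M$ being covered by (a) and (b).

For even $N$ we have $\lm_i=x_k$ with $k=N/2-i$. By (a), $N\int_0^{\lm_i}\rho=i+O(1)$, so
$N^{1/p}\lm_i$ is bounded for fixed $i$. For fixed $i$ and large $N$, \eqref{e.bs} becomes
\[
N\int_0^{\lm_i}\rho=i+\frac12-\frac{\arcsin\lm_i}{2\pi}+O\big((1+i)^{-\gamma}\big).
\]
Letting $N\to\infty$ gives \eqref{e.limit}. Theorem \ref{t.janik} is proved.

\section{Discussion}

We have shown that, for one-cut weights satisfying (R) and (E), the bulk density fixes every
zero of the orthogonal polynomial to within a bounded number of spacings. Where the density is
locally flat, it fixes the zero to a small fraction of a spacing. The proof also explains why
the rule \eqref{e.rule} works. A scale containing $m$ zeroes contributes an error
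$O(m^{-\gamma})$, even when it contains the multicritical point. These errors form a geometric
series, so only the last few scales matter.

Several questions remain. We have not computed the constants or optimized $\gamma$. In
particular Theorem \ref{t.janik} does not decide whether \eqref{e.rule} is exact for the first
few zeroes. For log-concave weights we do not know whether \eqref{e.inter} holds with $k_0=1$.
It would also be useful to treat several cuts, and weights with unbounded equilibrium support
such as the free L\'evy ensembles \cite{LEVY}, which motivated the construction in \cite{J}.

\end{document}
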